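\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\weak}{\stackrel{w}{\longrightarrow}}
\newcommand{\eid}{\stackrel{d}{=}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\qf}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\eesd}{EESD}
\DeclareMathOperator{\esd}{ESD}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{Rank}

\numberwithin{equation}{section}

\begin{document}

\title[Free independence by a single reflection]{A note on asymptotic free independence by a single reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given that a complex Wishart matrix is asymptotically freely independent of an independent Hermitian matrix whose spectral moments converge in mean square to those of a compactly supported law. It uses one random reflection and a variance computation for quadratic forms. If the second matrix has only a compactly supported weak spectral limit in probability, the expected spectral distribution still converges to the free limit for every polynomial in the two matrices whose eigenvalues are almost surely real.
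\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
\cite{voiculescu:1991} showed that large independent random matrices with enough symmetry behave like freely independent variables. For a complex Wishart matrix $W_N$ and an independent Hermitian matrix $Y_N$, \cite{cch:2018} gave three versions of this principle, none of which requires a bound on the norm of $Y_N$. The first two assume that the spectrum of $Y_N$ has a compactly supported limit, in moments and in the weak sense respectively, and concern general polynomials. The third drops compactness, and concerns the sum and the product.

The standard proofs of such results are of two kinds. The first expands a mixed moment by the Wick or the Weingarten formula, finds the leading terms by a genus inequality, and matches them with a combinatorial formula for free variables. This is the method of \cite{nica:speicher:2006}, \cite{mingo:speicher:2017} and \cite{cch:2018}. The second derives a Schwinger--Dyson equation by integration by parts, factorizes the expected products of traces in it by a concentration estimate, and identifies the solution by induction. See Section 5.4 of \cite{agz:2010}, and \cite{cebron:mingo:2025} for a recent orthogonal version of the equation. A further proof, by \cite{anderson:farrell:2014}, needs less symmetry and rests on a combinatorial estimate.

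This note proves the three theorems of \cite{cch:2018}, under their original hypotheses, with none of these tools. Freeness means that an alternating product $T$ of centered factors has vanishing normalized trace, and it is enough to consider an even number of factors. Take a random unit vector $u$, and conjugate $W_N$ by the reflection $I-2uu^*$. Both before and after this operation, $u^*Tu$ is close to the normalized trace of $T$. The normalized trace hardly moves, because the perturbation has bounded rank. But $u^*Tu$ changes sign, up to terms that are small by induction. So the normalized trace is close to its own negative.

That is the whole proof of Theorem \ref{t1}. Apart from the Mar\v{c}enko--Pastur theorem for $W_N$ alone, it needs only H\"older's inequality and a one-line variance computation. Concentration of the mixed traces comes out as a conclusion, and the limit is recognized directly from the definition of freeness. Theorems \ref{t2} and \ref{t3} follow by truncation, as in \cite{cch:2018}. A step is added there to cover non-Hermitian polynomials with real eigenvalues; see Remark \ref{rem.gap}.

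The closest earlier argument is the Schwinger--Dyson proof, which uses the same invariance in infinitesimal form. The reduction to an even number of factors is standard; see Proposition 2.4 of \cite{anderson:farrell:2014}. \cite{chatterjee:2007} used the small effect of a random reflection on the spectrum to prove concentration, and \cite{bes:2017} combined reflections with estimates of quadratic forms to prove a local law for sums. \cite{cdg:2022} deduced the behaviour of vector states from refined forms of asymptotic freeness. We have not found the change of sign argument in the literature.

\section{The results}\label{sec:results}
Let $X_N$ be an $M_N\times N$ matrix of i.i.d.\ standard complex normal random variables, where $N/M_N\to\lambda\in(0,\infty)$, and put
\[
W_N:=\frac1{M_N}X_N^*X_N\,.
\]
Let $Y_N$ be an $N\times N$ random Hermitian matrix, independent of $X_N$. With $\lambda_\pm=(1\pm\sqrt\lambda)^2$, the Mar\v{c}enko--Pastur law is
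\[
\nu_\lambda(dx):=\Bigl(1-\frac1\lambda\Bigr)^+\delta_0(dx)+\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi\lambda x}\one_{[\lambda_-,\lambda_+]}(x)\,dx\,.
\]

Write $\tr:=N^{-1}\Tr$. If an $N\times N$ matrix $A$, Hermitian or not, has only real eigenvalues, then $\esd(A)$ is the measure giving mass $1/N$ to each of them, with algebraic multiplicity. For random $A$, its expectation is $\eesd(A)$.

Throughout, $\mu$ is a non-random probability measure on $\bbr$. When it is compactly supported, $w$ and $y$ denote freely independent self-adjoint elements of a tracial $C^*$-probability space $(\A,\varphi)$, with distributions $\nu_\lambda$ and $\mu$. For $a\in\A$, we denote by ${\mathcal L}(a)$ the probability measure on $\bbr$ with moments $\varphi(a^n)$. If $a$ is not self-adjoint, the existence of this measure is part of the claim in which it appears. Polynomials are in non-commuting variables, and have complex coefficients that do not depend on $N$.

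The first result concerns mixed moments.

\begin{theorem}\label{t1}
Suppose that $\mu$ has compact support and that, for all $n\ge1$,
\begin{equation}\label{eq.moments}
\E\tr(Y_N^n)\to\int x^n\,\mu(dx)\quad\text{and}\quad\Var\bigl[\tr(Y_N^n)\bigr]\to0\,.
\end{equation}
Then, for every polynomial $p$ in two variables,
\begin{equation}\label{eq.trace}
\tr p(W_N,Y_N)\to\varphi\bigl(p(w,y)\bigr)\quad\text{in }L^1\,,
\end{equation}
and in particular the expectations converge. If, in addition, the eigenvalues of $p(W_N,Y_N)$ are a.s.\ real for every $N$, then
\begin{equation}\label{eq.eesd}
\eesd\bigl(p(W_N,Y_N)\bigr)\weak{\mathcal L}\bigl(p(w,y)\bigr)\,.
\end{equation}
\end{theorem}

In the other two results, \eqref{eq.moments} is replaced by
\begin{equation}\label{eq.weak}
\esd(Y_N)\to\mu\quad\text{weakly in probability}\,.
\end{equation}

\begin{theorem}\label{t2}
Suppose that \eqref{eq.weak} holds and that $\mu$ has compact support. Let $p$ be a polynomial for which the eigenvalues of $p(W_N,Y_N)$ are a.s.\ real for every $N$. Then \eqref{eq.eesd} holds.
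\end{theorem}

Below, $\boxplus$ and $\boxtimes$ are the free additive and multiplicative convolutions, which are recalled before Fact \ref{f.conv}.

\begin{theorem}\label{t3}
Under \eqref{eq.weak}, with no condition on the support of $\mu$,
\[
\eesd(Y_N+W_N)\weak\mu\boxplus\nu_\lambda\quad\text{and}\quad\eesd(Y_NW_N)\weak\mu\boxtimes\nu_\lambda\,.
\]
\end{theorem}

\begin{remark}\label{rem.gap}
These are Theorems 2.1--2.3 of \cite{cch:2018}, where \eqref{eq.trace} is stated for expectations. The truncation in that preprint uses the inequality which bounds the distance between the spectral distributions of Hermitian matrices by the normalized rank of their difference. This suffices for self-adjoint $p$. The inequality fails for general matrices with real eigenvalues, as the companion matrices of $x^N$ and $(x-1)^N$ differ by a matrix of rank one. Fact \ref{f.path} is the substitute that yields Theorem \ref{t2} as stated.
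\end{remark}

\begin{remark}
The proof of Theorem \ref{t1} uses two properties of the law of $W_N$: convergence of moments as in \eqref{eq.moments} to a compactly supported limit, and invariance under conjugation by real reflections. It therefore applies to every orthogonally or unitarily invariant Hermitian ensemble with the first property. For the Gaussian unitary ensemble, all three proofs apply with the semicircle law in place of $\nu_\lambda$, provided that $Y_N$ is non-negative definite in the claim about $Y_NW_N$.
\end{remark}

\section{Some facts}\label{sec:facts}
Theorem \ref{t1} needs the first four facts below, which are classical and do not involve freeness. The first is the moment form of the Mar\v{c}enko--Pastur theorem; see Section 3.1 of \cite{bai:silverstein:2010} for the computation.

\begin{fact}\label{f.mp}
The relations \eqref{eq.moments} hold for $W_N$ and $\nu_\lambda$ in place of $Y_N$ and $\mu$.
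\end{fact}

The second follows from H\"older's inequality for Schatten norms, Theorem 2.8 of \cite{simon:2005}.

\begin{fact}\label{f.holder}
If $C=H_1\cdots H_k$ with $H_1,\ldots,H_k$ Hermitian, then
\[
\tr(C^*C)\le\prod_{i=1}^k\bigl(\tr H_i^{2k}\bigr)^{1/k}\le\sum_{i=1}^k\tr H_i^{2k}\,.
\]
\end{fact}

The third is the variance bound for the trace estimator of \cite{hutchinson:1989}.

\begin{fact}\label{f.quad}
Let $u$ be uniformly distributed on $\{-N^{-1/2},N^{-1/2}\}^N$. For every deterministic complex $N\times N$ matrix $C$,
\[
\E|u^*Cu-\tr C|^2\le\frac2N\tr(C^*C)\,.
\]
\end{fact}

\begin{proof}
The difference is $\sum_{i<j}\bigl(C(i,j)+C(j,i)\bigr)u_iu_j$, and the variables $Nu_iu_j$, $i<j$, are orthonormal.
\end{proof}

The fourth is the method of moments; see Section 30 of \cite{billingsley:1995}.

\begin{fact}\label{f.mom}
Let $\rho_N$ be finite measures on $\bbr$. Suppose that for each $n\ge0$, the $n$-th moment of $\rho_N$ exists for large $N$ and tends to $m_n$, where $m_0=1$ and $|m_n|\le c^n$ for some $c$. Then there is a unique probability measure on $\bbr$ with moments $(m_n)$, and $\rho_N$ converges weakly to it.
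\end{fact}

The next fact is used for truncation. Let $d$ denote the supremum distance between distribution functions. Comparing eigenvalue counts through the zeros of a determinant is a familiar idea for Hermitian matrix polynomials; see, for example, \cite{nakatsukasa:noferini:2017}. It turns out that real eigenvalues along a path are enough.

\begin{fact}\label{f.path}
Suppose that the $N\times N$ matrix $P(t)=A_0+tA_1+\cdots+t^qA_q$ has only real eigenvalues for every $t\in[0,1]$. Then
\[
d\bigl(\esd(P(0)),\esd(P(1))\bigr)\le\frac{qs}N\,,\quad\text{where }s:=\sum_{j=1}^q\rank(A_j)\,.
\]
\end{fact}

\begin{proof}
Fix $z$ with $\Im z>0$. In a basis that begins with a basis of the sum of the ranges of $A_1,\ldots,A_q$, at most $s$ rows of $P(t)$ depend on $t$. Hence $f(t):=\det(zI-P(t))$ is a polynomial of degree at most $qs$. It has no zero in $[0,1]$, and the argument of each of its linear factors changes by at most $\pi$ on this interval. If $x_1(t)\le\cdots\le x_N(t)$ are the eigenvalues of $P(t)$, then
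\[
\theta(t):=\sum_{i=1}^N\arg\bigl(z-x_i(t)\bigr)\,,
\]
with each summand in $(0,\pi)$, is a continuous argument of $f(t)$. Therefore $|\theta(1)-\theta(0)|\le\pi qs$. Let $z$ tend to a real $x$ which is an eigenvalue of neither $P(0)$ nor $P(1)$. For $t=0,1$, the limit of $\theta(t)/\pi$ is $\#\{i:x_i(t)>x\}$. This gives the bound at such $x$, and right continuity gives it everywhere.
\end{proof}

The last fact is needed only for Theorem \ref{t3}. Given probability measures $\mu$ and $\nu$ on $\bbr$, let $a$ and $b$ be free self-adjoint operators with these laws, affiliated with a tracial $W^*$-probability space; see \cite{bercovici:voiculescu:1993}. Then $\mu\boxplus\nu$ is the law of $a+b$. Also, $\mu\boxtimes\nu$ is the law of $b^{1/2}ab^{1/2}$ if $b\ge0$, and of $a^{1/2}ba^{1/2}$ if $a\ge0$. The following continuity argument goes back to that paper.

\begin{fact}\label{f.conv}
Let $\mu_K$ be the image of $\mu$ under $x\mapsto x\one(|x|\le K)$. As $K\to\infty$, $\mu_K\boxplus\nu\weak\mu\boxplus\nu$. The same holds for $\boxtimes$ if $\mu$ or $\nu$ is supported on $[0,\infty)$.
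\end{fact}

\begin{proof}
Let $h$ be any of the three operators above, and let $h'$ be obtained on replacing $a$ by $a\one(|a|\le K)$. The projection $e$ onto the kernel of $h-h'$ has trace at least $1-\delta$, where $\delta=2\mu([-K,K]^c)$. No unit vector $\xi$ lies in the ranges of all three of $e$, $\one_{[-L,x]}(h)$ and $\one_{(x,L]}(h')$, since it would satisfy $x\ge(h\xi,\xi)=(h'\xi,\xi)>x$. So the traces of these projections add up to at most $2$. Letting $L\to\infty$, and then exchanging $h$ and $h'$, we see that their laws are within $d$-distance $\delta$.
\end{proof}

\section{Proofs}\label{sec:proofs}
The subscript $N$ is dropped from the matrices. We write $\xi\approx\eta$ if $\xi-\eta\to0$ in probability as $N\to\infty$.

\begin{proof}[Proof of Theorem \ref{t1}]
By \eqref{eq.moments} and Facts \ref{f.mp} and \ref{f.holder}, every polynomial $C$ in $W$ and $Y$ satisfies
\begin{equation}\label{eq.l2}
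\limsup_{N\to\infty}\E|\tr C|^2\le\limsup_{N\to\infty}\E\tr(C^*C)<\infty\,.
\end{equation}
Hence it is enough to prove \eqref{eq.trace} in probability. Let $u$ be as in Fact \ref{f.quad}, independent of $(X,Y)$, and put $\qf C:=u^*Cu$. That fact and \eqref{eq.l2} give
\begin{equation}\label{eq.quad}
\qf C\approx\tr C\,,\quad\text{and $\qf C$ is bounded in probability.}
\end{equation}

A \emph{word} of length $m\ge1$ is a product $T=C_1\cdots C_m$ whose factors are alternately polynomials in $W$ and polynomials in $Y$, starting with either kind, and are centered with respect to $\nu_\lambda$ and $\mu$ respectively. By repeatedly centering the factors of its monomials, we can write $p$ as a constant plus a linear combination of words. By the definition of freeness, the constant is $\varphi(p(w,y))$. We therefore have to show that $\tr T\approx0$ for every word $T$, and we use induction on $m$.

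The case $m=1$ follows from \eqref{eq.moments} and Fact \ref{f.mp}. If $m\ge3$ is odd, then $C_m$ and $C_1$ are polynomials in the same matrix. Write $C_mC_1=C+cI$ with $C$ centered. By the induction hypothesis,
\[
\tr T=\tr(CC_2\cdots C_{m-1})+c\tr(C_2\cdots C_{m-1})\approx0\,.
\]

Now let $m$ be even. After a cyclic shift, we may assume that $C_1$ is a polynomial in $W$. The reflection $R:=I-2uu^*$ satisfies $R=R^*=R^{-1}$. Given $u$ and $Y$, the Gaussian matrix $XR$ has the same law as $X$, so
\begin{equation}\label{eq.inv}
(RWR,Y,u)\eid(W,Y,u)\,.
\end{equation}
Substituting $RWR$ for $W$ turns $T$ into $T':=RC_1RC_2\cdots RC_m$. Expanding each $R$ gives
\begin{equation}\label{eq.expand}
T'=T+\sum(-2)^k\,S_0\,uu^*S_1\,uu^*\cdots uu^*S_k\,.
\end{equation}
The sum is over $1\le k\le m$ and all ways of cutting $C_1\cdots C_m$ into consecutive pieces $S_0,\ldots,S_k$. Only $S_0$ may be empty, in which case it equals $I$.

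First apply $\tr$ to \eqref{eq.expand}. A summand contributes
\[
N^{-1}(-2)^k\qf{S_1}\cdots\qf{S_{k-1}}\qf{S_kS_0}\approx0\,,
\]
by \eqref{eq.quad}. Thus $\tr T'\approx\tr T$.

Next apply $\qf\cdot$ to \eqref{eq.expand}. A summand contributes $(-2)^k\qf{S_0}\cdots\qf{S_k}$. If $k=1$ and $S_0$ is empty, this is $-2\qf T$. In every other summand, $S_k$ is a word shorter than $T$, so that $\qf{S_k}\approx\tr S_k\approx0$, while the remaining factors are bounded in probability. Thus $\qf{T'}\approx\qf T-2\qf T=-\qf T$.

Finally, by \eqref{eq.inv}, $\qf{T'}-\tr T'$ has the same law as $\qf T-\tr T$, which tends to zero in probability. Altogether,
\[
\tr T\approx\tr T'\approx\qf{T'}\approx-\qf T\approx-\tr T\,.
\]
Hence $\tr T\approx0$, and \eqref{eq.trace} is proved.

If $p(W,Y)$ has real eigenvalues, the $n$-th moment of its $\eesd$ is $\E\tr[p(W,Y)^n]$ for large $N$. Since $|\varphi(p(w,y)^n)|\le\|p(w,y)\|^n$, \eqref{eq.eesd} follows from Fact \ref{f.mom} and \eqref{eq.trace} applied to $p^n$.
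\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
For $K>0$ with $\mu(\{-K,K\})=0$, define
\[
Q:=\one_{[-K,K]}(Y)\,,\qquad Y':=QY\,,\qquad\varepsilon_N:=\E\tr(I-Q)\,.
\]
The functions $x^n\one(|x|\le K)$, $n\ge0$, are bounded and $\mu$-a.e.\ continuous. By \eqref{eq.weak} and bounded convergence,
\begin{equation}\label{eq.trunc}
\varepsilon_N\to\mu([-K,K]^c)\,,\quad\text{and $Y'$ satisfies \eqref{eq.moments} with limit $\mu_K$.}
\end{equation}
For this proof, choose $K$ so that $(-K,K)$ contains the support of $\mu$. Then $\varepsilon_N\to0$ and $\mu_K=\mu$.

We first deform $W$ into $QWQ$. Put
\[
D_t:=Q+t(I-Q)\,,\qquad P(t):=p(D_tWD_t,Y)\,,\qquad0\le t\le1\,.
\]
Given $Y$, consider the set of $M_N\times N$ complex matrices $G$ for which $p(G^*G/M_N,Y)$ has only real eigenvalues. This set is closed. By independence and the hypothesis, it has full Gaussian measure for almost every $Y$. It then contains every matrix, and in particular $XD_t$. So a.s., $P(t)$ has real eigenvalues for all $t$.

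The degree of $P(t)$ in $t$ is at most $2\deg p$. The coefficient of each positive power of $t$ is a linear combination of a bounded number of products, each containing the factor $I-Q$. Applying Fact \ref{f.path} and taking expectations, we obtain
\begin{equation}\label{eq.deform}
d\bigl(\eesd(p(W,Y)),\eesd(P(0))\bigr)\le c\,\varepsilon_N\to0\,,
\end{equation}
where $c$ depends only on $p$.

The matrix $P(0)=p(QWQ,Y)$ commutes with $Q$, and agrees with $p(QWQ,Y')$ on the range of $Q$. Give mass $1/N$ to each eigenvalue of its restriction to that range, and let $\rho_N$ be the expectation of the resulting measure. Then $\eesd(P(0))-\rho_N$ is a non-negative measure of mass $\varepsilon_N$, and
\[
\int x^n\,\rho_N(dx)=\E\tr\bigl[Q\,p(QWQ,Y')^n\bigr]\,,\qquad n\ge0\,.
\]
Expand the right hand side into monomials, and replace the factors $Q$ by $I$ one at a time, leaving $Y'$ unchanged. Each replacement costs a fixed multiple of $\E\tr[(I-Q)C]$, where $C$ is a product of factors $W$, $Y'$ and $Q$. By the Cauchy--Schwarz inequality and Facts \ref{f.mp} and \ref{f.holder},
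\[
\bigl|\E\tr[(I-Q)C]\bigr|^2\le\varepsilon_N\E\tr(C^*C)\to0\,.
\]
Theorem \ref{t1}, applied to $Y'$, now gives
\[
\int x^n\,\rho_N(dx)=\E\tr\bigl[p(W,Y')^n\bigr]+o(1)\to\varphi\bigl(p(w,y)^n\bigr)\,.
\]
By Fact \ref{f.mom}, ${\mathcal L}(p(w,y))$ exists and is the weak limit of $\rho_N$, and hence of $\eesd(P(0))$. Together with \eqref{eq.deform}, this proves \eqref{eq.eesd}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Keep the notation above, now for any $K>0$ with $\mu(\{-K,K\})=0$. The derivation of \eqref{eq.trunc} did not use compactness. For Hermitian $H$, the eigenvalues of $HW$ are those of $W^{1/2}HW^{1/2}$, and so are real. Theorem \ref{t1} therefore gives
\[
\eesd(Y'+W)\weak\mu_K\boxplus\nu_\lambda\quad\text{and}\quad\eesd(Y'W)\weak\mu_K\boxtimes\nu_\lambda\,.
\]
The Hermitian matrices $D_tY=Y'+t(I-Q)Y$ join $Y'$ to $Y$. Apply Fact \ref{f.path}, with $q=1$, to $D_tY+W$ and to $D_tYW$. It shows that replacing $Y'$ by $Y$ moves each of the two expected spectral distributions by at most $\varepsilon_N$ in the distance $d$, and hence in the L\'evy metric. Let $N\to\infty$ and then $K\to\infty$. Both claims follow from \eqref{eq.trunc} and Fact \ref{f.conv}.
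\end{proof}

\end{document}
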